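# Off-Policy TD-Learning with Limited Memory Needs Exponentially Many Samples, Even with Polynomially Many Replay Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an off-policy learner with linear features can combine the small memory of temporal difference (TD) learning with the sample efficiency of least-squares TD (LSTD), if it may replay its data. We construct problems with $d$ well-conditioned features, an exactly representable value function and importance ratios at most two. LSTD solves them from $17d$ samples with $O(d^2)$ words of memory, where a word has $\mathrm{poly}(d)$ bits. In contrast, every algorithm with $M$ words of working memory and $q$ sequential passes over the data needs $2^{\Omega((d^2/(qM))^{1/3})}$ samples. In particular, linear memory and $d^{0.99}$ passes do not give polynomial sample complexity. The first part of the paper proves this bound for noiseless Gaussian linear regression. The second part transfers it to policy evaluation, and shows that one-pass $n$-step TD-learning is optimal among these algorithms up to a polynomial factor.

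## 1 Introduction

TD-learning can diverge when linear function approximation, bootstrapping and off-policy data are combined, a situation known as the deadly triad [2]. The usual remedies keep only a few vectors in memory. They include gradient TD [4], emphatic TD [5] and $n$-step TD-learning with a long horizon [1, 6]. In particular, Lim and Lee [1] proved that off-policy $n$-step TD-learning converges once $n$ exceeds a threshold that is logarithmic in the problem data. The second moment of its importance weights, however, can grow exponentially in $n$.

On the other hand, LSTD [3] solves the projected Bellman equation directly and has no stability problem; see [13] for a recent analysis. It stores a $d\times d$ matrix, which is often too expensive. A long-standing aim is therefore to obtain the sample efficiency of LSTD with much less memory [2, 7]. Experience replay [8] is the natural candidate, because the fixed point of TD-learning on a replayed data set is the LSTD solution [9].

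The published lower bounds known to us do not decide whether this aim can be reached. Those for off-policy evaluation [10, 11, 12] are information-theoretic, so they apply to LSTD as well. For one-pass real regression, subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples at accuracy $\epsilon$ [17], recently improved to $\Omega(d\log(1/\epsilon))$ [18]; see also [19]. For parity learning, exponential sample bounds are known for one pass [14], two passes [15] and a constant number of passes [16]. Strong memory tradeoffs also hold for feasibility problems with a separation oracle [20, 21].

This paper proves an exponential sample bound that withstands polynomially many passes. Theorem 1 gives the bound for Gaussian regression. Theorem 2 gives it for off-policy evaluation, on problems that LSTD solves from $O(d)$ samples. Neither theorem restricts the update rule or the running time. Theorem 3 shows that $n$-step TD-learning matches the lower bound, and that the obstruction disappears for on-policy data.

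The proof draws on several earlier ideas. The construction uses separated scales, as in [20, 22]. The induction over halves of the data resembles the analysis of the Impagliazzo–Nisan–Wigderson generator [23]. The main lemma is a real-valued analogue of query-to-communication lifting and adapts density-restoring partitions [24, 25]. The interpolation step uses matrix fractional integrals, as in Radon inversion on Grassmannians [26].

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_1$ for the total variation norm of a signed measure.

The letter $K$ denotes a positive number at most $2^{d^{C}}$, where $C$ is an absolute constant. It may change from line to line. It never depends on the learner or on the small parameters $\varepsilon,\eta$ introduced below.

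### 2.2 Markov decision process

We consider a finite Markov decision process with random bounded rewards, discount factor $\gamma\in[1/2,1)$, target policy $\pi$ and behavior policy $\beta$. The behavior chain is irreducible, with stationary distribution $d^\beta$ and $D^\beta=\mathrm{diag}(d^\beta)$. The feature matrix $\Phi$ has rows $\phi(s)^\top$ with $\phi(s)\in\mathbb R^d$.

The data are $N$ samples $(s_t,a_t,r_{t+1})$ generated by $\beta$. They form one trajectory, or several independent trajectories of prescribed lengths, each started from $d^\beta$.

**Definition 1.** The class $\mathcal C(d,\gamma,\rho,\lambda)$ consists of the problems satisfying
$$\pi(a|s)\le\rho\,\beta(a|s),\qquad \|\phi(s)\|\le1,\qquad |r_{t+1}|\le3,$$
$$V^\pi=\Phi\theta^*\ \text{ with }\ 1\le\|\theta^*\|\le2,\qquad \lambda I\preceq\Phi^\top D^\beta\Phi\preceq2\lambda I .$$
The error of an estimate $\hat V$ is $\mathrm{err}(\hat V):=\|\hat V-V^\pi\|_{D^\beta}/\|V^\pi\|_{D^\beta}$.

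### 2.3 Review of LSTD

Let $\rho_t=\pi(a_t|s_t)/\beta(a_t|s_t)$. Off-policy LSTD returns $\Phi\hat A^{-1}\hat b$, where
$$\hat A=\sum_t\rho_t\phi(s_t)\big(\phi(s_t)-\gamma\phi(s_{t+1})\big)^\top,\qquad \hat b=\sum_t\rho_t\phi(s_t)r_{t+1}.$$

### 2.4 Learners with bounded memory

**Definition 2.** The samples are written in order on a read-only tape, one per cell. A *$q$-pass learner with $S$ bits* has $2^S$ states and a head that enters the first cell from the left. At each step it reads the current cell, updates its state, and moves one cell left or right, or halts. The update rule is arbitrary and measurable. It may be randomized and may depend on the cell index. No cell boundary is crossed more than $q$ times. The output is any function of the final state.

The tape is not charged to the memory. The model covers TD-learning and its gradient, emphatic and multi-step variants, together with target parameters, sketches, repeated epochs and backward replay.

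## 3 Multi-pass linear regression

### 3.1 Construction and lower bound

Let $L\ge3$, let $k\ge2$ be even, and put $p=200k$. Assume $Lp<d$, and set $d_j=d+1-jp$. Let $\eta=2^{-b}$, where $b$ depends only on $d$ and is fixed in (3) below.

The hidden parameters are independent. They consist of a uniform sign $\sigma$ and matrices $B_j\in\mathbb R^{d_j\times p}$, $1\le j\le L$, each uniform on $\{\|B_j\|\le1/d\}$. To generate a sample, draw independent standard Gaussian vectors $u_1,\dots,u_L\in\mathbb R^p$ and $z\in\mathbb R^{d-Lp}$, and set
$$v_L=(z,\ \sigma z_{d-Lp}),\qquad v_{j-1}=(u_j,\ B_ju_j+\eta v_j).\tag{1}$$
The sample is $v_0=(x,y)\in\mathbb R^d\times\mathbb R$.

**Lemma 1.** The hidden parameters determine a vector $\theta$ with $y=\theta^\top x$, $\theta_d=\sigma$ and $1\le\|\theta\|^2\le2$. Moreover, $x$ is the image of a standard Gaussian vector under a matrix with singular values in $[\eta^L/2,\,3/2]$.

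*Proof.* Put $\vartheta_L=(0,\dots,0,\sigma,-1)$ and $\vartheta_{j-1}=(-B_j^\top\vartheta_j,\vartheta_j)$. Then $\vartheta_{j-1}^\top v_{j-1}=\eta\vartheta_j^\top v_j=0$ and $\|\vartheta_0\|^2\le2(1+d^{-2})^L\le3$. Define $\theta$ by $\vartheta_0=(\theta,-1)$.

The matrix taking $(u_1,\dots,u_L,z)$ to $x$ is $(I+E)\,\mathrm{diag}(I,\eta I,\dots,\eta^LI)$, where $\|E\|\le\sqrt L/d\le1/2$. ∎

**Theorem 1.** There is an even integer $b=b(d)$ with $d^4\le b\le d^{O(1)}$ for which the following holds. If $S\ge b$ and
$$qS\le pkb/1300,\tag{2}$$
then every $q$-pass learner with $S$ bits, given $2^{L-1}$ independent samples from (1), guesses $\sigma$ with probability at most $0.51$.

### 3.2 Two auxiliary lemmas

The first lemma concerns deterministic two-party protocols. Alice holds $B\in\mathbb R^{3k\times p}$. Bob holds $U\in\mathbb R^{p\times2k}$ and $Y\in\mathbb R^{3k\times2k}$. They alternately send $r$ messages, Bob first, each taking at most $J$ values. The output $o(B;U,Y)\in[-1,1]$ is a function of the messages. The inputs lie in the unit balls, and $o$ is extended by zero outside them.

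**Lemma 2.** Suppose that $\eta<1/36$, $r\le4d^2$ and $r\log(2J/\eta)\le pk\log(1/\eta)/108$. Let $\Delta$ be a signed measure on $\{W\in\mathbb R^{3k\times2k}:\|W\|\le6\eta\}$ whose Fourier transform vanishes at every matrix of rank at most $k$. Then
$$\Big|\iiint o(B;U,W-BU)\,dB\,dU\,d\Delta(W)\Big|\le K\sqrt\eta\,\|\Delta\|_1 .$$

The second lemma expresses a Gaussian expectation through covariances of low rank, up to a term that Lemma 2 will control.

**Lemma 3.** Let $s=20d^4$ and $\varepsilon\le1/K$ for a suitable $K$. There are signed measures $\tau,\Delta_0$ on $\{\Sigma\in\mathbb R^{3k\times3k}:0\preceq\Sigma\preceq(1+s\varepsilon)I\}$, with $\|\tau\|_1,\|\Delta_0\|_1\le\varepsilon^{-d^2}$, such that:

1. The measure $\tau$ is supported on matrices of rank at most $k$.
2. For every $X\in\mathbb R^{3k\times k}$, the image of $\Delta_0$ under $\Sigma\mapsto X^\top\Sigma X$ is zero.
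3. Let $f(\Sigma)=\mathbb EF(z_1,\dots,z_N)$, where $|F|\le1$, $N\le2^d$, and the $z_t\sim\mathcal N(0,\Sigma)$ are independent. Then
$$\Big|f(I)-\int f\,d\tau-\int f\,d\Delta_0\Big|\le\varepsilon^{s/2}.$$

The proofs are given in Appendices A and B. For a sufficiently large absolute integer $C_0$, we now fix
$$\varepsilon=2^{-d^{C_0}},\qquad\Lambda=\varepsilon^{-d^3},\qquad\eta=\varepsilon^{s}.\tag{3}$$
Thus $b=20d^{4+C_0}$ and $\sqrt\eta=\varepsilon^{s/2}=\Lambda^{-10d}$, and $1/\varepsilon$ exceeds every $K$ that occurs.

### 3.3 Proof of Theorem 1

**Responders.** Add the cell index to the learner's state, so that all cells use the same rule. A segment of the tape is *called* with a state and an entry side. It *returns* a state and one of the symbols left, right or halt. Each call or return takes at most $J=3\cdot2^{S+L-1}$ values. A segment is called at most $\lceil q/2\rceil$ times from the left and $\lfloor q/2\rfloor$ times from the right.

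A *responder* is a deterministic rule for answering up to $q$ successive calls. There are finitely many responders. A cell, with its sample and the coins used there, defines a random responder.

Two adjacent responders define a composite responder by passing the head between them. The composite halts in a fixed state if either half would be called more than $q$ times. This never happens in the learner's actual run. We extend composition bilinearly to signed measures on responders and denote it by $*$.

A *test* is a deterministic rule that makes up to $q$ adaptive calls and outputs $-1$, $0$ or $1$. For a signed measure $f$ on responders, let $[f]$ be the maximum over tests of the absolute integral of the output. Then
$$[f]\le\|f\|_1,\qquad [f*g]\le\min\{[f]\,\|g\|_1,\ \|f\|_1[g]\}.\tag{4}$$
The second inequality holds because a test of the composite, together with a fixed responder for one half, is a test of the other half.

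For a matrix $H$ with $d_j$ rows, replace $v_j$ in (1) by an independent $\mathcal N(0,HH^\top)$ vector. Given $B_1,\dots,B_j$, let $f_j(H)$ be the law of the responder of $2^j$ cells holding such samples, composed along a binary tree. It depends on $H$ only through $HH^\top$, and
$$f_j(H)=f_{j-1}(\mathcal E_jH)*f_{j-1}(\mathcal E_jH),\qquad \mathcal E_jH:=\begin{bmatrix}I_p&0\\B_j&\eta H\end{bmatrix}.\tag{5}$$

**Claim.** Let $0\le j<L$, and let $G$ be uniform on the spectral unit ball of $\mathbb R^{(d_j+3k)\times k}$. There is a map $\Psi_j$ from $\mathbb R^{d_j\times k}$ to signed measures on responders, determined by $B_1,\dots,B_j$, with $\|\Psi_j(\cdot)\|_1\le\Lambda$ and
$$\mathbb E\big[f_j(H)-\mathbb E_G\Psi_j(HG)\big]\le e_j:=(j+1)\Lambda^{6(j+1)-10d}\tag{6}$$
for every fixed $H\in\mathbb R^{d_j\times(d_j+3k)}$ with $\|H\|_2\le2$. Here and below, $\mathbb E[\,\cdot\,]$ is the expected seminorm over the hidden matrices.

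In words, $2^j$ samples act on the rest of the computation like a signed function of only $k$ samples. We prove the claim by induction, with $e_{-1}=0$.

**Step 1: the $\Delta_0$ term is small.** Let $H=(H',H'')$ have $d_j$ rows, with $\|H\|_2\le4$ and with $3k$ columns in $H'$. Put $H_\Sigma=(H'\Sigma^{1/2},H'')$. We show that
$$\mathbb E\Big[\int f_j(H_\Sigma)\,d\Delta_0\Big]\le\|\Delta_0\|_1\big((1+\Lambda)e_{j-1}+K\Lambda^2\sqrt\eta\big).\tag{7}$$

For $j=0$, the measure $f_0$ is linear in the law of one sample. The characteristic function of that law at $\xi$ depends on $\Sigma$ only through $\xi^\top H'\Sigma H'^\top\xi$. The integral therefore vanishes by Lemma 3(2).

Let $j\ge1$. We may take $H''$ square, since only $H''H''^\top$ matters. Then $\mathcal E_jH_\Sigma$ has $d_{j-1}+3k$ columns and spectral norm at most $2$, and it is independent of $B_1,\dots,B_{j-1}$. By (4)–(6), at expected cost $(1+\Lambda)e_{j-1}$ we may replace $f_j(H_\Sigma)$ by
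$$\mathbb E_{G_1,G_2}\ \Psi_{j-1}\big((\mathcal E_jH_\Sigma)G_1\big)*\Psi_{j-1}\big((\mathcal E_jH_\Sigma)G_2\big),\tag{8}$$
where $G_1,G_2$ are independent copies of the matrix $G$ at level $j-1$.

Split the rows of $(G_1,G_2)$ into blocks $U,Z',Z''$ of heights $p,3k,d_j$. Their joint density is constant on a domain that is invariant under $Z'\mapsto OZ'$ for orthogonal $O$. We may therefore insert an independent Haar matrix $O$. The integrand of (8) then has total variation at most $\Lambda^2$ and is a function of
$$\big(U,\ \ B_jU+\eta H''Z''+\eta H'\Sigma^{1/2}OZ'\big).\tag{9}$$

Choose orthonormal coordinates of $\mathbb R^{d_j}$ whose first $3k$ vectors span a space containing the range of $H'$. Fix $B_1,\dots,B_{j-1}$, $Z'$, $Z''$ and all rows of $B_j$ after the first $3k$. In these coordinates, regard
$$W=\eta H'\Sigma^{1/2}OZ'/\sqrt{2k}$$
as a $3k\times2k$ matrix. It satisfies $\|W\|\le6\eta$. Let $\Delta$ be its image measure under the product of $\Delta_0$ and Haar measure.

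If $\Xi$ has rank at most $k$, then $\langle\Xi,W\rangle=\langle\Sigma^{1/2}XX',O\rangle$ for some fixed $X\in\mathbb R^{3k\times k}$ and $X'\in\mathbb R^{k\times3k}$. By left invariance of Haar measure, $\mathbb E_Oe^{i\langle\Xi,W\rangle}$ depends on $\Sigma$ only through $X^\top\Sigma X$. Hence the Fourier transform of $\Delta$ vanishes at $\Xi$.

We now define a protocol. Alice holds minus the first $3k$ rows of $B_j$. Bob holds $U$ and the first $3k$ rows of the second block of (9), both divided by $\sqrt{2k}$. He can reconstruct all of (9).

Bob samples a responder and a sign in $\{-1,0,1\}$ whose signed law is $\Lambda^{-2}$ times the integrand of (8). He uses the sign $0$ if $(U,Z',Z'')$ is outside its domain, and he sends the sign. Alice selects the test attaining the seminorm of the $\Delta_0$-integral of (8) for her value of $B_j$, oriented so that the value is nonnegative. She runs it against Bob's responder and announces its output times the sign. She announces $0$ if $\|B_j\|>1/d$.

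This takes $r=2q+2\le4d^2$ messages. By (2),
$$r\log_2(2J/\eta)\le4q(S+L+2+b)\le12qS\le pkb/108 .$$
Apply Lemma 2 after fixing Bob's coins, and integrate over the fixed variables. Their densities and domain volumes, and the scaling of $U$, contribute a factor $K$. This proves (7).

**Step 2: reduction to $k$ columns.** Lemma 3(3), applied to each test, and (7) give
$$\mathbb E\Big[f_j(H)-\int f_j(H_\Sigma)\,d\tau\Big]\le2\Lambda^4\big(e_{j-1}+\Lambda^{-10d}\big).\tag{10}$$
On the support of $\tau$ we can write $\Sigma=\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{3k\times k}$. Thus (10) replaces $3k$ columns of $H$ by $k$ columns.

Let $\tilde H$ have $\ell=d_j+4k+1$ columns, with $\|\tilde H\|_2\le2$. Append zero columns until their number is an odd multiple of $k$, and apply (10) until $k$ columns remain. This takes at most $d$ steps, during which the spectral norm stays below $2(1+s\varepsilon)^{d/2}\le4$. We obtain a signed measure $\bar\tau$ on $\mathbb R^{\ell\times k}$, independent of $\tilde H$, with $\|\bar\tau\|_1\le\Lambda$ and
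$$\mathbb E\Big[f_j(\tilde H)-\int f_j(\tilde H\Gamma)\,d\bar\tau(\Gamma)\Big]\le2d\Lambda^5\big(e_{j-1}+\Lambda^{-10d}\big)\le e_j .$$

For $H$ as in the claim, take $\tilde H=(H,0)O$ with $O$ Haar of order $\ell$. Factor $\Gamma=\Gamma_0\Gamma_1$, where $\Gamma_0$ has $k$ orthonormal columns. By the corner formula (19) in Appendix B, the first $d_j+3k$ rows of $O\Gamma_0$ have the law of $G$. Averaging over $O$ proves (6) with
$$\Psi_j(A):=\int f_j(A\Gamma_1)\,d\bar\tau(\Gamma).$$
Since $f_j$ is a probability measure, $\|\Psi_j(A)\|_1\le\Lambda$. In particular, this bound does not grow with $j$. The claim follows.

**Step 3: the last matrix hides $\sigma$.** Write $v_L=H_\sigma z$. Conditionally on $B_L$, apply (6) with $j=L-1$ to $\mathcal E_LH_\sigma$, padded with zero columns. The argument of $\Psi_{L-1}$ is $(U,\ B_LU+\eta H_\sigma Z)$, where $U,Z$ are row blocks of $G$.

If the least singular value of $U$ is below $\sqrt\eta$, then some column is within $\sqrt{k\eta}$ of the span of the others. Since $U$ is bounded and has density at most $K$, this has probability at most $K\sqrt\eta$.

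Otherwise, changing $\sigma$ amounts to translating $B_L$ by $\eta(H_{+1}-H_{-1})Z(U^\top U)^{-1}U^\top$, which has norm at most $2\sqrt\eta$. Such a translation changes the law of $B_L$ by at most $K\sqrt\eta$ in total variation.

Because $\Psi_{L-1}$ does not depend on $B_L$, the expected outputs of a fixed test under the two signs differ by at most $2e_{L-1}+K\Lambda\sqrt\eta\le3/\Lambda$. Apply this to the test that starts the learner and outputs its guess. ∎

## 4 Off-policy policy evaluation

We now embed (1) in a decision process whose features are well conditioned. The chains of growing features used for this purpose follow the examples in [10, 11].

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $\gamma\in[1/2,1)$ and $\rho\ge2$, and let $d,h,q,M$ be positive integers with
$$qM\le\frac{c\,d^2}{(h\log_2\rho)^3}.\tag{11}$$
Then there are a word length $w\le d^{O(1)}$, a number $\lambda\ge\gamma^{2h}/(5d)$, and a family in $\mathcal C(d,\gamma,\rho,\lambda)$ with common states, features and policies, such that:

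1. On every member, LSTD with one pass, $O(d^2)$ words of $w$ bits and a trajectory of $17d$ samples achieves $\mathrm{err}\le2^{-d}$ with probability at least $0.99$.
2. For every $q$-pass learner with $Mw$ bits and every $N\le\rho^h/4$, there is a member on which $\mathrm{err}\ge1/2$ with probability at least $2/5$.

*Proof.* Let $L=\lceil h\log_2\rho\rceil+2\le4h\log_2\rho$ and $w=5Lb$. Let $k$ be the largest even integer with $200kL<d$. For small $c$, (11) gives $d\ge1000L$ and $p\ge d/(2L)$, and it implies (2) for $S=Mw$. The family is indexed by the hidden parameters of (1), and $\theta$ is given by Lemma 1.

**Construction.** There are three kinds of states.

- The *root* has feature $0$.
- A *chain state* $(i,\pm,t)$, with $1\le i\le d$ and $0\le t\le h$, has feature $\pm\gamma^{h-t}\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector.
- A *data state* is a point $\bar x\in(2^{-w}\mathbb Z)^d\cap[-\sqrt\eta,\sqrt\eta]^d$, and has feature $\bar x$.

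From the root, with probability $1/2$ the process moves to a uniform state $(i,\pm,0)$. Otherwise it draws $x$ from (1) and moves to the data state $\bar x$ obtained by clipping and rounding $\eta x$. At a chain state with $t<h$, action 1 increases $t$ and action 2 returns to the root. All these transitions have reward zero.

Data states and chain ends ($t=h$) return to the root with reward $R(\phi(s)^\top\theta)$. Here $R(v)$ is $v+\eta^{4L}\xi$ rounded to the nearest multiple of $2^{-w}$, with $\xi$ uniform on $[-1,1]$. Since $2\eta^{4L}$ is a multiple of $2^{-w}$, we have $\mathbb ER(v)=v$.

The target policy always chooses action 1. The behavior policy chooses it with probability $1/\rho$ at chain states with $t<h$, and with probability one elsewhere.

**Membership in the class.** The vector $\Phi\theta$ satisfies the Bellman equation at the root by symmetry, and at the other states by construction. Hence $V^\pi=\Phi\theta$. Every state is reachable under $\beta$, and the mean return time $\ell$ to the root lies in $[2,5/2]$. Therefore
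$$\Phi^\top D^\beta\Phi=\lambda I+\frac{\mathbb E\,\bar x\bar x^\top}{2\ell},\qquad\lambda=\frac1{2\ell d}\sum_{t=0}^h\rho^{-t}\gamma^{2(h-t)}\ge\frac{\gamma^{2h}}{5d}.$$
Since $\|\bar x\|^2\le d\eta\le\lambda$, all conditions of Definition 1 hold.

**Proof of item 1.** The root and the chain states with $t<h$ contribute zero to $\hat A$ and $\hat b$. Each other state contributes $\phi\phi^\top$ to $\hat A$, and
$$\|\hat b-\hat A\theta\|\le34d\,\eta^{4L}.$$

From any state, a data state is visited within two steps with probability at least $1/4$. By a Chernoff bound over $8d$ pairs of steps, at least $d$ data states contribute, except with probability $e^{-d/4}$.

Each draw is clipped with probability at most $3d\eta$, by Markov's inequality. A standard Gaussian $d\times d$ matrix has least singular value below $\eta$ with probability at most $d^{3/2}\eta$, by the column argument in Step 3. Outside these events, Lemma 1 shows that the first $d$ data features form a matrix with least singular value at least $\eta^{L+2}/2-d\eta^{5L}$. Consequently,
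$$\hat A\succeq\eta^{2L+4}I/16,\qquad\|\hat A^{-1}\hat b-\theta\|\le544\,d\,\eta^{2L-4}\le\eta .$$
Rounding the stored quantities to multiples of $2^{-w}$ perturbs $\hat A$ and $\hat b$ by at most $2^{O(d)}\eta^{5L}$. This changes the solution by at most $\eta$, which proves item 1.

**Proof of item 2.** Draw the trajectories with their data states left blank, and draw the variables $\xi_t$. The law of these draws is the same for every member. Given regression samples $(x_t,y_t)$, fill a blank at time $t$ with $\bar x_t$ and reward $R(\eta y_t)$. Use reward zero at chain ends.

Conditionally on the preliminary draws, cell $t$ is a fixed function of $(x_t,y_t)$. The learner thus becomes a $q$-pass regression learner with the same memory, and $N\le2^{L-1}$.

By stationarity, a chain end occurs with probability at most $N\rho^{-h}/4\le1/16$. Without clipping, $|\eta y_t-\theta^\top\bar x_t|\le\sqrt d\,\eta^{5L}$. Each simulated data cell can therefore be coupled to a true one, with failure probability at most $3d\eta+\sqrt d\,\eta^L$. So the simulated and true tapes can be coupled to agree except with probability $1/16+0.01$.

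On the chain states with $i=d$, the function $V^\pi$ equals $\sigma\phi_d$ and has squared weighted norm $\lambda$. The weights on these states are the same for every member. Guess $\sigma$ from the sign of the weighted inner product of $\hat V$ and $\phi_d$ on these states. A wrong guess implies
$$\|\hat V-V^\pi\|_{D^\beta}^2\ge\lambda\ge\|V^\pi\|^2_{D^\beta}/4 .$$
By Theorem 1, the probability of $\mathrm{err}<1/2$, averaged over the family, is at most $0.51+1/16+0.01<3/5$. ∎

**Example 1.** Take $\rho=2$, $h=\lfloor(cd^2/(qM))^{1/3}\rfloor\ge2$ and $\gamma=1-1/h$. Then $\lambda\ge1/(80d)$, which is within a constant of the best value possible for features of norm at most one. Nevertheless, more than $2^h/4$ samples are necessary. If $qM\le d^{2-\delta}$, this is $2^{\Omega(d^{\delta/3})}$. Polynomial sample complexity on all of these families requires $qM=\Omega(d^2/\log^3d)$.

**Remark 1.** For $q=1$, the last bound matches LSTD up to the factor $\log^3d$. Some bound on $q$ is unavoidable, since rational linear systems can be solved in nearly linear space with polynomially many passes [27].

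**Remark 2.** The hard problems have almost noiseless rewards, an exponentially ill-conditioned TD matrix, and a word length that is a large polynomial in $d$. The same word length is used in both items of Theorem 2. The results do not address the conjecture of [17] on polynomial condition numbers.

## 5 Off-policy $n$-step TD-learning

We finally show that the lower bound is attained by a projected version of the i.i.d. algorithm in [1], using per-decision importance sampling [28]. The argument is standard; see [6] for related finite-sample bounds.

**Algorithm 1.** Set $n=\lceil\ln(4/\lambda)/(2\ln(1/\gamma))\rceil$ and $\theta_0=0$. For $i=0,1,\dots$, read an independent $n$-step trajectory with $s_0\sim d^\beta$, and compute
$$G_i=\sum_{t=0}^{n-1}\gamma^t\rho_0\cdots\rho_t\,r_{t+1}+\gamma^n\rho_0\cdots\rho_{n-1}\,\phi(s_n)^\top\theta_i,$$
$$\theta_{i+1}=\mathrm{Proj}_{\|\theta\|\le2}\Big(\theta_i+\frac2{\lambda(i+2)}\big(G_i-\phi(s_0)^\top\theta_i\big)\phi(s_0)\Big).$$

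The algorithm makes one pass and stores $O(d)$ numbers.

**Theorem 3.** For every problem in $\mathcal C(d,\gamma,\rho,\lambda)$ with $\rho\ge1$, and every $i\ge1$,
$$\mathbb E\,\mathrm{err}(\Phi\theta_i)^2\le\frac{1600\,n^2d\,\max\{\lambda^{-1},\rho^n\}}{i+1}.$$

*Proof.* The mean update direction is $-A_n(\theta_i-\theta^*)$, where $A_n=\Phi^\top D^\beta(I-\gamma^n(P^\pi)^n)\Phi$. Since $\gamma^n\le\sqrt\lambda/2$,
$$x^\top A_nx\ge\|\Phi x\|_{D^\beta}^2-\gamma^n\|\Phi x\|_{D^\beta}\|x\|\ge\lambda\|x\|^2/2 .$$

Given $s_0$, the product $\rho_0\cdots\rho_t$ has second moment at most $\rho^{t+1}$. By Minkowski's inequality, the TD error has conditional $L^2$ norm at most $10n\max\{1,\gamma^2\rho\}^{n/2}$. Also $\mathbb E\|\phi(s_0)\|^2\le2d\lambda$. The update direction therefore has second moment at most
$$v=200n^2d\lambda\max\{1,\gamma^2\rho\}^n .$$

The projection is nonexpansive, so $a_i=\mathbb E\|\theta_i-\theta^*\|^2$ satisfies
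$$a_{i+1}\le\frac i{i+2}\,a_i+\frac{4v}{\lambda^2(i+2)^2}.$$
Induction gives $a_i\le4v/(\lambda^2(i+1))$ for $i\ge1$. The result follows from $\gamma^{2n}\le\lambda$ and $\mathrm{err}(\Phi\theta_i)^2\le2\|\theta_i-\theta^*\|^2$. ∎

**Corollary 1.** Fix $\gamma$ and $\rho\ge2$ with $\gamma^2\rho\ge1$. Suppose that (11) holds and that $M$ is at least a sufficiently large constant times $d$. Let $\lambda,w$ be as in Theorem 2. Then the least number of samples with which a $q$-pass learner with $M$ words achieves $\mathrm{err}<1/2$ with probability $2/3$ throughout $\mathcal C(d,\gamma,\rho,\lambda)$ lies between
$$\rho^h/4\qquad\text{and}\qquad d^{O(1)}\rho^h,$$
where the constants depend on $\gamma,\rho$. Algorithm 1 attains the upper bound.

*Proof.* The lower bound is Theorem 2. Since $\lambda\ge\gamma^{2h}/(5d)$, we have $n\le h+O(\log d)$ and $\lambda^{-1}\le5d\rho^h$. Theorem 3 and Markov's inequality give the upper bound.

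All quantities in Algorithm 1, including the number of iterations, are at most $2^{O(d)}$. Rounding to multiples of $2^{-w}$ thus adds at most $2^{O(d)-w}$ to $a_i$, which is negligible because $w\ge d^4$. ∎

**Remark 3.** In the on-policy case $\rho=1$, Theorem 3 gives polynomial sample complexity for the values of $\gamma$ and $\lambda$ in Example 1. The exponential cost there therefore requires both off-policy data and limited memory.

## 6 Conclusion

We have shown that small memory can cost exponentially many samples in off-policy evaluation, even when the features are well conditioned, LSTD needs only $O(d)$ samples, and the data are replayed $d^{0.99}$ times. In this regime, no change of update rule removes the exponential dependence of $n$-step TD-learning on its horizon. Our bounds do not cover replay with random access or reshuffling, and we have not determined the optimal exponent in the tradeoff.

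## Appendix A. Proof of Lemma 2

### A.1 Basic estimates

We use a symmetric setting. Alice has $B\in\mathbb R^{m_1\times p}$ and $X\in\mathbb R^{m_1\times m_2}$, with a finite measure $\nu$. Bob has $U\in\mathbb R^{p\times m_2}$ and $Y\in\mathbb R^{m_1\times m_2}$, with a finite measure $\mu$. All four variables have norm at most one, and $m_1+m_2=5k=p/40$. We study $Z=BU+X+Y$. Transposition exchanges the players, so every statement below also holds with their roles reversed.

A square matrix is *expanding* if all its singular values are at least one. A probability measure $\mu$ is *spread* if
$$\mu\{\|(U-U_0)T\|\le1\}\le K|\det T|^{-7p/8}$$
for all $U_0$ and all expanding $T$. For Alice, use $\|Q(B-B_0)\|\le1$ with $Q$ expanding. The constant in this definition is the fixed one supplied by Lemma 6.

For $\Xi\in\mathbb R^{m_1\times m_2}$, put $\delta_\Xi=\det(I+\Xi\Xi^\top)^{1/2}\ge\max\{1,\|\Xi\|\}$. Then
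$$\int\delta_\Xi^{-a}\,d\Xi\le K\qquad\text{for }a\ge p/40.\tag{12}$$
To see this, integrate one column at a time, using $\det(A+\xi\xi^\top)=\det A\,(1+\xi^\top A^{-1}\xi)$. Each column lowers $a$ by one, and the exponent is at least $m_1+1$ at each integration.

Define
$$e_\nu(\Xi)^2=\iint e^{-\|\Xi^\top(B-B')\|^2}d\nu\,d\nu,\qquad e_\mu(\Xi)^2=\iint e^{-\|(U-U')\Xi^\top\|^2}d\mu\,d\mu,$$
and put $\|\mu\|_*=\int\delta_\Xi^{p/4}e_\mu(\Xi)\,d\Xi$, and likewise for $\nu$. These quantities are monotone in the measure. Integrating over $\|\Xi\|\le1$ shows that $\|\mu\|_1\le K\|\mu\|_*$.

A *$\Xi$-cell* is the preimage under $B\mapsto(I+\Xi\Xi^\top)^{1/2}B$ of a cube in a fixed grid of cubes of diameter one. The kernel defining $e_\nu$ is at most $e^4\exp(-\|(I+\Xi\Xi^\top)^{1/2}(B-B')\|^2)$. For a fixed cell $c$, its suprema over $c\times c'$ sum over $c'$ to at most $K$. Using $2\nu(c)\nu(c')\le\nu(c)^2+\nu(c')^2$, we get
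$$e_\nu(\Xi)^2\le K\sum_c\nu(c)^2 .\tag{13}$$
For spread $\nu$, this gives
$$\nu(c)\le K\delta_\Xi^{-7p/8},\qquad e_\nu(\Xi)\le K\delta_\Xi^{-7p/16},\qquad\|\nu\|_*\le K.\tag{14}$$

The next estimate is a form of the double large sieve [29].

**Lemma 4.** Let $\nu$ be spread, and let $\varphi,\psi$ be functions of Alice's and Bob's variables with $|\varphi|,|\psi|\le1$. Then
$$\Big|\iint\varphi\,\psi\,e^{i\langle\Xi,BU\rangle}d\nu\,d\mu\Big|\le K\delta_\Xi^{p/16}e_\mu(\Xi).$$

*Proof.* Put $T=(I+\Xi^\top\Xi)^{1/2}$ and $A=B^\top\Xi$, so that $\det T=\delta_\Xi$ and $\|AT^{-1}\|\le1$. Let $g$ be the convolution of the $U$-marginal of $\psi\mu$ with the probability density proportional to $e^{-4\|VT\|^2}$. The integral equals $\int F(V)g(V)\,dV$, where
$$F(V)=\int\varphi\,e^{\|AT^{-1}\|^2/16}e^{i\langle A,V\rangle}d\nu .$$
Gaussian integration gives $\int|F|^2e^{-\|V\|^2/4}dV\le Ke_\nu(\Xi)^2$. Since $\|V\|^2\le2+2\|(V-U)T\|^2$, we also have
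$$\int|g|^2e^{\|V\|^2/4}dV\le K\delta_\Xi^{2p}\iiint e^{-3\|(V-U)T\|^2-3\|(V-U')T\|^2}dV\,d\mu\,d\mu\le K\delta_\Xi^pe_\mu(\Xi)^2 .$$
The Cauchy–Schwarz inequality and (14) complete the proof. ∎

**Lemma 5.** Let $\nu$ be spread and $\|\mu\|_*<\infty$.

1. Under $\nu\otimes\mu$, the matrix $Z$ has a bounded density with Lipschitz constant at most $K\|\mu\|_*$.
2. If $0\le\mu_0\le\mu$ and $\|\mu_0\|_1\le\eta$, then under $\nu\otimes\mu_0$ it has a continuous density bounded by $K\sqrt\eta\,(1+\|\mu\|_*)$.
3. There is a function $\Theta(U)$ with $\int\Theta\,d\mu\le K\|\mu\|_*$ such that, for all $U,Y,W$ and all invertible $T$, the measure
$$\nu'=|\det T|^{m_1}\,\mathbf 1\{\|(BU+X+Y-W)T\|\le7\}\,\nu$$
satisfies $\|\nu'\|_*\le\Theta(U)$.

*Proof.* By Lemma 4, the Fourier transform of the law of $Z$ is bounded by $K\delta_\Xi^{p/16}e_\mu(\Xi)$. Fourier inversion and $\|\Xi\|\le\delta_\Xi$ give item 1.

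For item 2, the transform is also bounded by $\eta$. Integrate the geometric mean of the two bounds. By Cauchy–Schwarz and (12), the result is at most $K\sqrt{\eta\|\mu\|_*}$.

For item 3, let $c$ be a $\Xi$-cell, and put
$$z_c(\Xi',U)=\int_ce^{i\langle\Xi',BU+X\rangle}d\nu,\qquad s_c(U)=\int|z_c(\Xi',U)|\,d\Xi' .$$
When $s_c(U)$ is finite, it bounds the density of $BU+X$ under $\nu|_c$. Hence $\nu'(c)\le Ks_c(U)$. By (13), we may take
$$\Theta(U)=K\int\delta_\Xi^{p/4}\Big(\sum_cs_c(U)^2\Big)^{1/2}d\Xi .$$

Since $|z_c|\le\nu(c)$, Hölder's inequality and Lemma 4 give
$$\int|z_c|^2d\mu\le\nu(c)^{7/4}\|\mu\|_1^{3/4}\Big(\int|z_c|\,d\mu\Big)^{1/4}\le K\nu(c)^{7/4}\|\mu\|_*^{3/4}\big(\delta_{\Xi'}^{p/16}e_\mu(\Xi')\big)^{1/4}.$$
Hölder's inequality and (12) also give
$$\int\big(\delta_{\Xi'}^{p/16}e_\mu(\Xi')\big)^{1/8}d\Xi'\le\|\mu\|_*^{1/8}\Big(\int\delta_{\Xi'}^{-3p/112}d\Xi'\Big)^{7/8}\le K\|\mu\|_*^{1/8}.$$
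By Minkowski's inequality, $\int s_c^2\,d\mu\le K\nu(c)^{7/4}\|\mu\|_*$. By (14), $\sum_c\nu(c)^{7/4}\le K\delta_\Xi^{-21p/32}$. Cauchy–Schwarz in $\mu$ now yields
$$\int\Theta\,d\mu\le K\|\mu\|_*\int\delta_\Xi^{-5p/64}d\Xi\le K\|\mu\|_*.\qquad∎$$

**Lemma 6.** Suppose that the $U$-marginal of $\mu$ has a bounded density, and let $\epsilon>0$. Apart from a set of mass at most $\epsilon$, the measure $\mu$ splits into finitely many disjoint pieces with the following properties. Piece $i$ lies in a box
$$\|(U-U_i)T_i\|\le1,\qquad\|(Y-Y_i)T_i\|\le1,$$
with $T_i$ expanding. It has mass $w_i\ge(\epsilon/2)|\det T_i|^{-15p/16}$. Its normalized measure is spread in the variables $(U-U_i)T_i$ and $(Y-Y_i)T_i$.

*Proof.* While the remaining mass exceeds $\epsilon$, give each box the score (remaining mass in the box)$\,\times|\det T|^{15p/16}$. The unit box has score above $\epsilon$. By the density bound, scores are $O(|\det T|^{-p/16})$. Remove a box whose score is at least half the supremum. This gives the stated mass bound. It also bounds $|\det T_i|$, so the procedure terminates.

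For expanding $T'$, the unit ball of the rescaled $Y$ variable is covered by $K|\det T'|^{m_1}$ sets of the form $\|(Y-Y_0)T'\|\le1$. A set $\|(U-U_0)T'\|\le1$ in the rescaled variables is therefore covered by that many boxes with matrix $T_iT'$. By the choice of the piece, each has relative mass at most $2|\det T'|^{-15p/16}$. Since $m_1\le p/16$, the piece is spread. ∎

### A.2 Refinement of the protocol

Take $m_1=3k$, $m_2=2k$ and $X=0$, so that $Z=BU+Y$. The function
$$F(W)=\iint o(B;U,W-BU)\,dB\,dU$$
is the density of $Z$ under $o$ times Lebesgue measure. It is continuous. Indeed, for each transcript and each $U$ of full rank, the inner integral is a convolution of an integrable function with a bounded one, and dominated convergence applies.

**Nodes.** We build a finite tree of depth $r$. A node $R$ is a product set of inputs on which the messages sent so far are constant. It carries expanding matrices $Q,T$, centers $B_R,U_R,Z_R$, and local variables
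$$B'=Q(B-B_R),\qquad U'=(U-U_R)T,\qquad X',\qquad Y',$$
all of norm at most one on $R$. Here $X'$ depends only on Alice's input, $Y'$ depends only on Bob's, and
$$Q(Z-Z_R)T=B'U'+X'+Y'=:Z' .\tag{15}$$

We write Lebesgue measure on $R$, multiplied by $|\det Q|^{m_2}|\det T|^{m_1}$, as $\omega\,\nu\otimes\mu$. In the local variables, the player who listens next has a spread probability measure. The *potential* of the node is
$$\mathcal P(R)=\omega\big(1+\|\text{the next speaker's measure}\|_*\big).$$
At the root, $Q$ and $T$ are identity matrices, both measures are uniform probability measures, and $\mathcal P\le K$.

The contribution $g_R(W)$ of $R$ to the density of $Z$ equals $\omega$ times the density of $Z'$ under $\nu\otimes\mu$, evaluated at $Q(W-Z_R)T$.

**Children.** Suppose that Bob speaks; the other case is symmetric. Split his set according to his message, and apply Lemma 6 to each part with $\epsilon=\eta/J$. Discard the leftovers, whose total $\mu$-mass is at most $\eta$.

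For each piece $i$, split Alice's set according to the grid cube of diameter one that contains $(B'U_i+X'+Y_i)T_i$. Each resulting product set of positive measure is a child. If the cube has center $Z_0$, the child has matrices $Q,TT_i$ and local variables
$$B',\qquad(U'-U_i)T_i,\qquad(B'U_i+X'+Y_i)T_i-Z_0,\qquad(Y'-Y_i)T_i .$$
Its local value of $Z$ is $Z'T_i-Z_0$, so (15) is preserved. Its weight is $\omega w_i$. Bob's measure is the normalized piece, which is spread. Alice's measure is $|\det T_i|^{m_1}$ times the restriction of $\nu$, and she speaks next.

**Potentials.** Call a node *active at $W$* if it contains an input with $\|Q(Z-W)T\|\le1$. The parent of an active node is active, because the new factors are expanding.

Put $W'=Q(W-Z_R)T$. For an active child, $\|Z_0-W'T_i\|\le4$, so each piece has at most $K$ active children. Every input in such a child satisfies $\|(Z'-W')T_i\|\le7$. By Lemma 5(3), Alice's new measure has $\|\cdot\|_*\le\Theta(U')$ for every point of the piece. Therefore
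$$\sum_{\text{active children}}\mathcal P\le K\omega\int(1+\Theta)\,d\mu\le K\,\mathcal P(R).$$
Since $r\le4d^2$, a factor $K^r$ is again of the form $K$. Thus, for every $W$,
$$\sum_{R\text{ active at }W}\mathcal P(R)\le K .\tag{16}$$

**Determinants.** Follow a path to a leaf with matrices $Q,T$. Suppose that Bob speaks $r_B$ times and Alice $r_A$ times. Let $a$ be the fraction of Bob's original domain occupied by his last piece.

At each of Bob's turns this fraction is multiplied by $w_i|\det Q_{\rm last}|^{-m_2}$, where $Q_{\rm last}$ is the factor from Alice's preceding turn, if any. His last piece also lies in a set $\|(U-U_R)T\|\le1$. Lemma 6 therefore gives
$$\Big(\frac\eta{2J}\Big)^{r_B}|\det T|^{-15p/16}|\det Q|^{-m_2}\le a\le|\det T|^{-p}.$$
Hence $|\det T|^{p/16}\le(2J/\eta)^{r_B}|\det Q|^{m_2}$. Symmetrically, $|\det Q|^{p/16}\le(2J/\eta)^{r_A}|\det T|^{m_1}$. Multiplying, and using $m_1,m_2\le p/40$ and the hypothesis on $r$, we obtain
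$$|\det Q\det T|\le(2J/\eta)^{27r/p}\le\eta^{-k/4}.\tag{17}$$

### A.3 Completion of the proof

At a leaf $R$, let $P$ be the projection onto the top $k/2$ right singular vectors of $Q$. Let $P'$ be the projection onto the top $k/2$ left singular vectors of $T$. Put $W_R=W-(I-P)W(I-P')$. For $\|W\|\le6\eta$, (17) gives
$$\|Q(W-W_R)T\|\le6\eta\,|\det Q\det T|^{2/k}\le6\sqrt\eta<1 .$$
By Lemma 5(1), $|g_R(W)-g_R(W_R)|\le K\sqrt\eta\,\mathcal P(R)$. Both terms vanish unless $R$ is active at $W$.

By Lemma 5(2), the set discarded at a node $R$ contributes density at most $K\sqrt\eta\,\mathcal P(R)$ at $W$, and it contributes nothing unless $R$ is active. Let $o_R$ be the output at the leaf $R$. All the densities involved are continuous, so (16) gives, for every $\|W\|\le6\eta$,
$$\Big|F(W)-\sum_{\text{leaves }R}o_R\,g_R(W_R)\Big|\le K\sqrt\eta .\tag{18}$$

The adjoint of $W\mapsto W_R$ is $\Xi\mapsto P\Xi+(I-P)\Xi P'$, whose values have rank at most $k$. The image of $\Delta$ under $W\mapsto W_R$ therefore has zero Fourier transform, and so is zero. Integrating (18) against $\Delta$ proves Lemma 2. ∎

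## Appendix B. Proof of Lemma 3

We use three classical formulas ([30, Ch. 7] and [31, Ch. 2]). Their normalizing constants, and the constants $c_1,c_2,c_3$ below, lie in $[1/K,K]$.

First, for $k\le a\le\ell-k$, the $a\times k$ corner $G$ of a Haar orthogonal matrix of order $\ell$ has density proportional to
$$\det(I-G^\top G)^{(\ell-a-k-1)/2}\,\mathbf 1\{\|G\|_2<1\}.\tag{19}$$

Second, the image of Lebesgue measure on $\mathbb R^{k\times k}$ under $G\mapsto G^\top G$ has density $c_1\det A^{-1/2}$ on $\{A\succ0\}$.

Third, for complex symmetric $\Theta$ with positive definite real part,
$$\int_{A\succ0}e^{-\mathrm{tr}\,\Theta A}\det A^{(k-1)/2}\,dA=c_2\det\Theta^{-k}.$$

Let $\partial$ be the symmetric matrix of operators $\frac12(1+\delta_{ij})\,\partial/\partial A_{ij}$. For compactly supported $g$ of class $C^{3k^2}$ on symmetric matrices,
$$g(A)=c_2^{-1}\int_{T\succ A}\big(\det(-\partial)^kg\big)(T)\,\det(T-A)^{(k-1)/2}\,dT .\tag{20}$$
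Indeed, the third formula gives (20) for $g(A)=e^{-\mathrm{tr}\,\Theta A}$. The general case follows by Fourier inversion of $e^{\mathrm{tr}A}g(A)$.

**Matching the corners.** Let $\Omega$ be a symmetric $3k\times3k$ matrix with density proportional to $(1-\|\Omega\|^2)_+^{4k^2}$, and let $0<t\le1/2$. The leading $k\times k$ block of $I+t\Omega$ has a density $\psi(A)$ proportional to $(1-\|A-I\|^2/t^2)_+^{a}$ for some $a\in[4k^2,7k^2]$.

Put $g(A)=c_1^{-1}\psi(A)\det A^{1/2}$. This function is invariant under orthogonal conjugation. Its derivatives of order $k^2$ have $L^1$ norm at most $Kt^{-k^2}$.

Let $V\in\mathbb R^{3k\times k}$ be a uniform orthonormal frame, and let $G$ be the transpose of its top $k\times k$ block. By (19), for $T\succ0$ the matrix $G'=T^{1/2}G$ has density
$$c_3\det T^{-(2k-1)/2}\det(T-G'G'^\top)^{(k-1)/2}\qquad\text{on }\{G'G'^\top\prec T\}.$$
Give $T$ the signed density
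$$(c_2c_3)^{-1}\det T^{(2k-1)/2}\,\big(\det(-\partial)^kg\big)(T),$$
and let $\tau_t$ be the resulting signed law of $VTV^\top$. It is supported on positive semidefinite matrices of rank $k$ and spectral norm at most $1+t$, and $\|\tau_t\|_1\le Kt^{-k^2}$.

By (20), $G'$ has density $g(G'G'^\top)=g(G'^\top G')$. The leading block $G'^\top G'$ of $VTV^\top$ therefore has density $\psi$. Both $\tau_t$ and the law of $I+t\Omega$ are invariant under orthogonal conjugation. Hence they have the same image under $\Sigma\mapsto X^\top\Sigma X$ for every $X\in\mathbb R^{3k\times k}$.

**Extrapolation.** With $a_i=(-1)^{i+1}\binom si$, define
$$\tau=\sum_{i=1}^sa_i\tau_{i\varepsilon},\qquad\Delta_0=\sum_{i=1}^sa_i\,\mathrm{Law}(I+i\varepsilon\Omega)-\tau .$$
Items 1 and 2 follow. Both total variations are at most $2^sK\varepsilon^{-k^2}\le\varepsilon^{-d^2}$.

For item 3, fix $\Omega$ with eigenvalues $\omega_j\in[-1,1]$. The joint Gaussian density with covariance $I+t\Omega$ extends analytically to complex $t$. For $|t|\le1/(6kN)$, its $L^1$ norm is
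$$\prod_j\Big(\frac{|1+t\omega_j|}{\mathrm{Re}(1+t\omega_j)}\Big)^{N/2}\le\Big(\frac{1+|t|}{1-|t|}\Big)^{3kN/2}\le e .$$
By Cauchy's estimate, the $s$th derivative of $t\mapsto f(I+t\Omega)$ is at most $e(12kNs)^s$ in absolute value on $[0,s\varepsilon]$.

Up to sign, $f(I)-\sum_ia_if(I+i\varepsilon\Omega)$ is the $s$th finite difference of this function with step $\varepsilon$. Its absolute value is therefore at most $e(12kNs\varepsilon)^s\le\varepsilon^{s/2}$. Averaging over $\Omega$ proves item 3. ∎
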